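\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\pI}{p_{\rm IAD}}
\newcommand{\pE}{p_{\rm EIAD}}
\newcommand{\toP}{\overset{\bbP}{\to}}

\begin{document}

\title{\bf From Tails to Moments:\\ A Short Proof of Size and Power for
Classifier Two-Sample Tests under Severe Sample Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

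\begin{abstract}
When one sample is much larger than the other, a classifier two-sample test can
be run on many balanced blocks and the resulting $p$-values merged. Zhou and Yu
(2026) established asymptotic size control and uniform consistency for their
test of this kind, EIAD-C2ST, when the number $Q$ of blocks and the smaller
test-sample size $N$ satisfy $\log Q=o(N^{1/3})$. The merging rule responds to
$p$-values below $1/Q$, so its validity appears to require a moderate deviation
theorem for a Studentized statistic. We give a short, self-contained proof of
the full result that needs no such theorem. The rejection probability is
controlled by one truncated reciprocal moment of one $p$-value. A Gaussian
integral bounds this moment, with the exact leading constant, through an
elementary estimate of a moment generating function. No normal approximation is
used when $Q$ diverges, and the ordinary central limit theorem handles
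bounded $Q$. The same proof covers the representation-amortized version of the
test.
\end{abstract}

\section{Introduction}

In fraud detection, studies of rare diseases and similar applications, the
population of interest supplies only a small share of the data. A classifier
two-sample test (C2ST) compares two populations by asking whether a trained
classifier beats chance on held-out observations \citep{lopez2017,kim2021}, and
it can lose much of its power when the samples are so unequal. To address this,
\citet{zhou2026} cut the majority training sample into $Q$ blocks, train one
classifier per block, and merge the $Q$ normal-approximation $p$-values by a
harmonic-mean rule. They call this test IAD-C2ST. Its enhanced version,
EIAD-C2ST, also swaps the training and testing halves. Their main theorem gives
the asymptotic size and power of EIAD-C2ST under the condition
\begin{equation}\label{eq:growth}
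\log Q=o(N^{1/3}),
\end{equation}
where $N$ is the size of the smaller test sample.

For exactly valid $p$-values, the merging step is well understood. The harmonic
mean \citep{good1958,wilson2019} becomes valid under arbitrary dependence after
multiplication by a factor of order $\log Q$ \citep{vovk2020,vovk2022}.
\citet{gasparin2025} improved this rule for exchangeable inputs, using the
exchangeable Markov inequality \citep{manole2023,ramdas2023}. The difficulty in
the theorem of Zhou and Yu is that the inputs are only approximately valid,
while $Q$ may grow faster than any power of $N$.

The established remedy is to show that each statistic has a normal tail up to a
vanishing \emph{relative} error, out to $o(N^{1/6})$ standard deviations. This
is a Cram\'er-type moderate deviation theorem. Classical versions rest on
exponential tilting with a Berry--Esseen bound
\citep[Chapter~VIII]{petrov1975} or, for binomial counts, on uniform local
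expansions \citep[Chapter~VII]{feller1968}. Studentized versions are due to
\citet{jing2003} and \citet{chang2016}. \citet{yang2026} use relative tail
approximation to justify heavy-tailed combination tests, and \citet{zhou2026}
likewise connect \eqref{eq:growth} to the marginal calibration of their
$p$-values. The copy of the latter paper available to us omits its appendices,
so our comparison is with this route rather than with its details there.

We show that the relative tail approximation can be omitted. The harmonic rule
needs only a bound on the truncated mean of $1/p$, and $1/p$ is dominated by a
mixture of the exponentials $e^{\lambda x-\lambda^2/2}$, evaluated at the test
statistic. Integrating such exponentials over $\lambda$ is the method of
mixtures \citep{robbins1970,delapena2007}, and the reading of $1/p$ as an
approximate Bayes factor goes back to \citet{good1958}. What we have not seen
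before is that this mixture yields exactly the constant the harmonic rule
requires. The paper makes two contributions.

\begin{enumerate}[leftmargin=*]
\item \textbf{A moment inequality in place of moderate deviations.}
Lemma~\ref{lem:moment}, whose proof is one Gaussian integral, bounds the
truncated reciprocal moment of a normal $p$-value computed from a sub-Gaussian
statistic. It applies even when the relative tail approximation is false.

\item \textbf{A self-contained proof at full strength.}
We recover the size and power guarantees for IAD-C2ST and EIAD-C2ST, with or
without representation amortization, over the whole range \eqref{eq:growth}.
The only outside results used are the inequalities of Hoeffding and Chebyshev,
and the central limit theorem with Slutsky's lemma.
\end{enumerate}

Section~\ref{sec:methods} recalls the tests and explains the obstacle.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
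discusses the scope of the argument. The Appendices contain all proofs.

\section{Methods}\label{sec:methods}

We observe independent i.i.d.\ samples $X_1,\dots,X_n\sim\calP_X$ and
$Y_1,\dots,Y_m\sim\calP_Y$ in a metric space, and test $H_0:\calP_X=\calP_Y$. A
stratified random split produces a training set $\calD^{tr}$ with group sizes
$(n_1,m_1)$ and a test set $\calD^{te}$ with group sizes $(n_2,m_2)$. Put
\[
N=\min\{n_2,m_2\},\qquad Q=\lfloor m_1/n_1\rfloor,\qquad
C=\log Q+\log\log Q+1 .
\]
As in \citet{zhou2026}, we take $Q\ge2$, and limits are as
$\min\{n,m\}\to\infty$. We write $\phi$, $\Phi$ and $\Pb=1-\Phi$ for the
standard normal density, distribution function and tail. Recall that
$\Pb(x)\le e^{-x^2/2}$ for $x\ge0$.

A classifier $g$ with values in $\{-1,1\}$ has class-wise errors
$\calE_{1,g}=\calP_X(g=-1)$ and $\calE_{-1,g}=\calP_Y(g=1)$, whose average is
$\calE_g$. Hats denote the corresponding frequencies in $\calD^{te}$. The C2ST
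$p$-value of $g$ is $\Phi(T_g)$, where
\begin{equation}\label{eq:T}
T_g=\frac{\widehat\calE_g-1/2}
{\sqrt{\frac1{4n_2}\widehat\calE_{1,g}(1-\widehat\calE_{1,g})
+\frac1{4m_2}\widehat\calE_{-1,g}(1-\widehat\calE_{-1,g})}} .
\end{equation}
If the denominator vanishes, the $p$-value is $0$ for a negative numerator and
$1$ otherwise.

\subsection{The (E)IAD-C2ST Procedures}

\paragraph{Step 1. (Merging over blocks.)}
A random map $A$ assigns each majority training observation to one of $Q$
blocks. Block $q$ gives a classifier
\begin{equation}\label{eq:fit}
\widehat f_q=\Xi\bigl(\calD^{tr},A^{-1}(q),R_0,R_q\bigr),
\end{equation}
where $R_0,\dots,R_Q$ are random seeds and the measurable map $\Xi$ does not
depend on $q$. This covers both implementations of \citet{zhou2026}. Full
refitting uses only the minority training sample, the block and $R_q$.
Representation amortization also uses an encoder fitted from
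$(\calD^{tr},R_0)$. The test set is held out, that is, independent of
$(\calD^{tr},A,R_0,\dots,R_Q)$.

Let $p_q$ be the $p$-value of $\widehat f_q$, and let $H_{l,s}$ be the harmonic
mean of the $s$ smallest of $p_1,\dots,p_l$, with $1/0=\infty$. The IAD-C2ST
$p$-value is
\begin{equation}\label{eq:IAD}
\pI=\min_{1\le s\le l\le Q}\Bigl(\frac{lC}{s}+1\Bigr)H_{l,s}.
\end{equation}

\paragraph{Step 2. (Merging over orientations.)}
Split each sample into equal halves and run Step~1 in both train--test
orientations, obtaining $\pI^{(1)}$ and $\pI^{(2)}$. For a fixed
$w\in(0,1/2]$, the EIAD-C2ST $p$-value is
\begin{equation}\label{eq:EIAD}
\pE=\min\biggl\{1,\ \frac{\min(\pI^{(1)},\pI^{(2)})}{w},\
\frac{\max(\pI^{(1)},\pI^{(2)})}{1-w}\biggr\}.
\end{equation}

\subsection{The Impact of a Diverging Number of Blocks}

Fix a level $\alpha\in(0,1)$ and define the continuous function
\[
h(u)=\min\bigl\{(\alpha/u-1)_+,\ QC\bigr\},\qquad 0\le u\le1 .
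\]
Up to scaling, this is the calibrator behind the harmonic rule
\citep{vovk2022,gasparin2025}. By Lemma~\ref{lem:reduce} below, size control
follows from $\bbE h(p_1)\le(\alpha+o(1))C$. As a function of the statistic,
$h(p_1)$ keeps growing out to about $L=\sqrt{2\log(QC/\alpha)}$ standard
deviations, and $C\sim L^2/2$ when $Q\to\infty$.

Two simple estimates fall short. A Berry--Esseen bound leaves an error of order
$Q/\sqrt N$ in the size, which need not vanish under \eqref{eq:growth}.
Integrating the Chernoff tail bound $e^{-x^2/2}$ gives
$\bbE h(p_1)=O(\alpha L^3)$, which is too large by a factor of order $L$. This
is the familiar missing factor in exponential tail bounds
\citep{talagrand1995}. However, a sub-Gaussian law cannot come close to the
Chernoff bound at every $x$ simultaneously. Working directly with the moment
generating function takes advantage of this.

\section{Theoretical Properties}\label{sec:theory}

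The assumptions below are those of \citet{zhou2026}, with their two conditions
on the seeds written as one. For EIAD-C2ST they apply to each orientation.

\begin{assumption}[Symmetric Assignment]\label{as:assign}
Given the split data, $A$ is uniform on a set of admissible assignments that is
closed under permutations of the block labels.
\end{assumption}

\begin{assumption}[Independent Seeds]\label{as:seeds}
The seeds $R_0,\dots,R_Q$ are independent of each other and of all remaining
randomness, and $R_1,\dots,R_Q$ have a common law.
\end{assumption}

The first lemma combines the exchangeability found by \citet{zhou2026} with the
merging argument of \citet{gasparin2025}. It is not new, and we prove it for
completeness.

\begin{lemma}[Reduction to One Block]\label{lem:reduce}
Under Assumptions~\ref{as:assign}--\ref{as:seeds},
$\bbP(\pI\le\alpha)\le\bbE h(p_1)/C$.
\end{lemma}

The second lemma takes the place of the moderate deviation theorem.

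\begin{lemma}[Reciprocal Moment of a Normal $p$-Value]\label{lem:moment}
Let $L>0$, and let $Z$ be a random variable with
$\bbE e^{\lambda Z}\le Be^{\lambda^2/2}$ for $0\le\lambda\le L$. Then
\[
\bbE\,\frac{\one\{Z>0\}}{\Pb(\min\{Z,L\})}\le B\,\frac{(L+3)^2}{2}.
\]
\end{lemma}

\begin{remark}[The exact constant without tail accuracy]\label{rem:tail}
For standard normal $Z$ we have $B=1$, and the left side equals
$1-\log\{2\Pb(L)\}\ge L^2/2$. The leading constant is therefore exact. Yet the
hypothesis does not force accurate tails. For $L\ge1$, let $Z$ equal $L$ with
probability $L^{-1/2}e^{-L^2/2}$ and be standard normal otherwise. The
hypothesis holds with $B=1+L^{-1/2}$, which tends to $1$, whereas
$\bbP(Z\ge L)/\Pb(L)\ge\sqrt{2\pi L}$ is unbounded.
\end{remark}

Size control requires that the fitted classifiers not be nearly constant.

\begin{assumption}[Nondegeneracy under the Null]\label{as:null}
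For some constant $c\in(0,1/2)$ and all large $(n,m)$, under $H_0$ we have
$\calE_{1,\widehat f_q}\in[c,1-c]$ for every $q$, almost surely.
\end{assumption}

\begin{theorem}[Asymptotic Size of IAD-C2ST]\label{thm:size}
Under Assumptions~\ref{as:assign}--\ref{as:null} and \eqref{eq:growth},
$\limsup\bbP_{H_0}(\pI\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

For power, let $f$ be a population target classifier and let
$\delta=\delta_{n,m}>0$. Write $\Theta_\delta$ for the set of alternatives
$\theta=(\calP_X,\calP_Y)$ with $\calE_f\le1/2-\delta$.

\begin{assumption}[Accuracy of the Learner]\label{as:learn}
Uniformly over $\Theta_\delta$,
$\max_{k=\pm1}|\calE_{k,\widehat f_1}-\calE_{k,f}|=O_{\bbP}(r_{n,m})$ for a
deterministic sequence $r_{n,m}\to0$ with $r_{n,m}=o(\delta)$.
\end{assumption}

\begin{theorem}[Asymptotic Power of IAD-C2ST]\label{thm:power}
\leavevmode
\begin{enumerate}[label=(\roman*)]
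\item If $\min_{q\le Q}(qC+1)p_q\toP0$, then $\pI\toP0$.
\item Suppose that Assumption~\ref{as:learn} holds and
\begin{equation}\label{eq:signal}
N\delta^2-\log(C+1)\to\infty .
\end{equation}
Then $\inf_{\theta\in\Theta_\delta}\bbP_\theta(\pI\le\alpha)\to1$ for every
$\alpha\in(0,1)$. For constant $\delta$, \eqref{eq:signal} follows from
\eqref{eq:growth}.
\end{enumerate}
\end{theorem}

Combining the two orientations gives the main theorem of \citet{zhou2026}.

\begin{theorem}[Asymptotic Size and Power of EIAD-C2ST]\label{thm:main}
Fix $\alpha\in(0,1)$ and $w\in(0,1/2]$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{as:assign}--\ref{as:null} and \eqref{eq:growth},
$\limsup\bbP_{H_0}(\pE\le\alpha)\le\alpha$.
\item If $\pI\toP0$ in either orientation, then $\pE\toP0$. Under
Assumption~\ref{as:learn} and \eqref{eq:signal},
$\inf_{\theta\in\Theta_\delta}\bbP_\theta(\pE\le\alpha)\to1$.
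\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statements]
Because of \eqref{eq:fit}, Theorems~\ref{thm:size}--\ref{thm:main} include the
representation-amortized tests. The original statements also assume that the
training fraction converges, and they assume \eqref{eq:growth} for power as
well as size. The first condition is not needed, and \eqref{eq:signal} makes
the second unnecessary for power.
\end{remark}

\section{Conclusion and Discussion}\label{sec:discussion}

When the number of blocks diverges, the harmonic rule needs much less than
accurate normal tails. It is enough that, outside an event of probability
$o(1/Q)$, each of the exchangeable statistics $-T_{\widehat f_q}$ be bounded by
the positive part of a variable satisfying Lemma~\ref{lem:moment} with
$B\to1$. This also explains the exponent in \eqref{eq:growth}. The third-order
term in the logarithm of the moment generating function is $O(L^3/\sqrt N)$,
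and $L^3/\sqrt N\to0$ is equivalent to \eqref{eq:growth}.

The simplification relies on the harmonic rule averaging over many tail levels.
As Remark~\ref{rem:tail} shows, it does not calibrate an individual extreme
$p$-value. It therefore does not extend to rules, such as Bonferroni's, that
depend on a single extreme quantile.

\appendix

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Given the split data and $R_0$, each $p_q$ is the same function of the pair
$(A^{-1}(q),R_q)$. These pairs are conditionally exchangeable by
Assumptions~\ref{as:assign}--\ref{as:seeds}, so the variables $h_q=h(p_q)$ are
exchangeable.

Suppose that $\pI\le\alpha$. By \eqref{eq:IAD}, there are $l\le Q$ and
$I\subseteq\{1,\dots,l\}$ with $lC+|I|\le\sum_{q\in I}\alpha/p_q$. Hence
$\sum_{q\le l}(\alpha/p_q-1)_+\ge lC$. Capping each term at $QC\ge lC$
preserves this inequality, so $h_1+\dots+h_l\ge lC$.

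We finish with the last-crossing argument, as in \citet{ramdas2023}. Let $\tau$
be the largest $l\le Q$ with $h_1+\dots+h_l\ge lC$, or $0$ if there is none.
For $l\ge1$, the event $\{\tau=l\}$ is unchanged by permuting $h_1,\dots,h_l$.
Therefore
\[
\bbE\bigl[h_1\one\{\tau=l\}\bigr]
=\bbE\Bigl[\frac{h_1+\dots+h_l}{l}\,\one\{\tau=l\}\Bigr]\ge C\,\bbP(\tau=l).
\]
Summing over $l$ gives $\bbE h_1\ge C\,\bbP(\tau\ge1)\ge C\,\bbP(\pI\le\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For $x\ge0$ we have
$\frac{\phi(x)}{1+x}=\int_x^\infty\frac{1+t+t^2}{(1+t)^2}\,\phi(t)\,dt\le\Pb(x)$.
Since $e^{\lambda x-\lambda^2/2}=\phi(\lambda-x)/\phi(x)$, it follows that
\begin{equation}\label{eq:mix}
\frac1{\Pb(x)}\le\frac{1+x}{\phi(x)}
=\int_{-\infty}^{\infty}(1+\lambda)e^{\lambda x-\lambda^2/2}\,d\lambda
\le\int_{-1}^{\infty}(1+\lambda)e^{\lambda x-\lambda^2/2}\,d\lambda .
\end{equation}
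Put $Z'=\min\{Z,L\}$ and
$M(\lambda)=\bbE[e^{\lambda Z'-\lambda^2/2}\one\{Z>0\}]$. The hypothesis gives
$M(\lambda)\le B$ on $[0,L]$, and $M(\lambda)\le1\le B$ for $\lambda<0$. Since
$Z'\le L$, we also have $M(L+t)\le M(L)e^{-t^2/2}$ for $t\ge0$. By
\eqref{eq:mix} and Tonelli's theorem, the expectation in the lemma is at most
\begin{align*}
\int_{-1}^\infty(1+\lambda)M(\lambda)\,d\lambda
&\le B\Bigl\{\frac{(1+L)^2}2+\int_0^\infty(1+L+t)e^{-t^2/2}\,dt\Bigr\}\\
&\le B\Bigl\{\frac{(1+L)^2}2+2(1+L)+1\Bigr\}\le B\,\frac{(L+3)^2}2 .\qedhere
\end{align*}
\end{proof}

\section{Proofs of the Theorems}

We use two textbook results in the following forms.
\begin{itemize}[leftmargin=*]
\item \emph{Hoeffding's inequality} \citep{hoeffding1963}. An average of $k$
independent $[0,1]$-valued variables differs from its mean by more than $t$
with probability at most $2e^{-2kt^2}$.
\item \emph{Lindeberg's central limit theorem.} Sums of independent centered
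variables with total variance $1$ converge in law to the standard normal if the
summands are bounded in absolute value by a number that tends to $0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
By Lemma~\ref{lem:reduce}, it suffices to show that
$\limsup\bbE h(p_1)/C\le\alpha$. Note that \eqref{eq:growth} forces
$N\to\infty$.

Under $H_0$ and given $\widehat f_1$, the variables
$U=\widehat\calE_{1,\widehat f_1}$ and $V=1-\widehat\calE_{-1,\widehat f_1}$
are independent averages of $n_2$ and $m_2$ i.i.d.\ Bernoulli variables with
the same mean $\mu=\calE_{1,\widehat f_1}$. Thus
$\bbE[h(p_1)\mid\widehat f_1]$ is a polynomial in $\mu$. Replacing $\mu$ by a
maximizer of this polynomial on $[c,1-c]$, we may assume that $\mu=\mu_{n,m}$
is deterministic. Set $v=\mu(1-\mu)\ge c/2$ and
\[
\sigma^2=\frac v{n_2}+\frac v{m_2},\qquad
\widehat\sigma^2=\frac{U(1-U)}{n_2}+\frac{V(1-V)}{m_2},\qquad
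W=\frac{V-U}{\sigma}.
\]
By \eqref{eq:T}, $p_1=\Pb(W\sigma/\widehat\sigma)$ whenever $\widehat\sigma>0$.
The variable $W$ has variance $1$ and is a sum of independent centered terms,
each bounded in absolute value by $1/(N\sigma)\le b:=(Nv)^{-1/2}$.

Let $G$ be the event that both $U$ and $V$ lie within $N^{-1/3}$ of $\mu$. By
Hoeffding's inequality, and because $u(1-u)$ is $1$-Lipschitz on $[0,1]$,
\begin{equation}\label{eq:good}
\bbP(G^c)\le4e^{-2N^{1/3}},\qquad
|\widehat\sigma^2/\sigma^2-1|\le\varepsilon:=N^{-1/3}/v\quad\text{on }G .
\end{equation}
Take $N$ so large that $\varepsilon<1$. By passing to subsequences, it is
enough to treat the case $Q\to\infty$ and the case of constant $Q$.

\medskip\noindent\emph{Case 1: $Q\to\infty$.}
Let $L=\sqrt{2\log(QC/\alpha)}$, so that $L^2/2\sim C\sim\log Q=o(N^{1/3})$.
Put $a=(1-\varepsilon)^{-1/2}$ and $Z=aW$. Apply $e^y\le1+y+y^2e^{|y|}/2$ to
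each summand of $\lambda Z$, take expectations, and multiply. For
$0\le\lambda\le L$ this gives
\[
\bbE e^{\lambda Z}\le\exp\bigl(\lambda^2a^2e^{abL}/2\bigr)\le Be^{\lambda^2/2},
\]
where
\[
\log B:=\frac{L^2}2\bigl(a^2e^{abL}-1\bigr)
=O\bigl(L^2N^{-1/3}+L^3N^{-1/2}\bigr)\to0 .
\]
On $G\cap\{Z\le0\}$ we have $p_1\ge1/2$, so $h(p_1)\le1$. On $G\cap\{Z>0\}$ we
have $p_1\ge\Pb(Z)$. Since $QC=\alpha e^{L^2/2}\le\alpha/\Pb(L)$, it follows
that $h(p_1)\le\alpha/\Pb(\min\{Z,L\})$ there. On $G^c$ we use $h\le QC$.
Lemma~\ref{lem:moment} and \eqref{eq:good} now yield
\[
\frac{\bbE h(p_1)}{C}\le\frac1C+\alpha B\,\frac{(L+3)^2}{2C}+4Qe^{-2N^{1/3}}
\longrightarrow\alpha .
\]

\medskip\noindent\emph{Case 2: $Q$ is constant.}
By the central limit theorem, \eqref{eq:good} and Slutsky's lemma, $p_1$
converges in law to the uniform distribution on $[0,1]$. As $h$ is now a fixed
continuous function,
\[
\bbE h(p_1)\to\int_0^1h(u)\,du=\int_0^{QC}\frac{\alpha\,dt}{1+t}
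=\alpha\log(1+QC)\le\alpha C .
\]
The last inequality says that $1+QC\le eQ\log Q$. For $Q\ge3$ it follows from
$C\le2\log Q$ and $(e-2)Q\log Q\ge1$. For $Q=2$ we have $1+2C<3.7<2e\log2$.
\end{proof}

The remaining two arguments are standard.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Taking $l=q$ and $s=1$ in \eqref{eq:IAD} gives $\pI\le(qC+1)p_q$, which
proves~(i).

For (ii), write $\widehat\calE=\widehat\calE_{\widehat f_1}$. Given
$\widehat f_1$, it has mean $\calE_{\widehat f_1}$ and variance at most
$1/(8N)$. By Chebyshev's inequality, Assumption~\ref{as:learn} and
\eqref{eq:signal},
\[
\bbP_\theta\Bigl(\widehat\calE>\frac12-\frac\delta2\Bigr)
\le\bbP_\theta\Bigl(|\calE_{\widehat f_1}-\calE_f|>\frac\delta4\Bigr)
+\frac2{N\delta^2}\to0
\]
uniformly over $\Theta_\delta$. The denominator in \eqref{eq:T} is at most
$(8N)^{-1/2}$. Hence $\widehat\calE\le1/2-\delta/2$ implies
$p_1\le\Pb(\delta\sqrt{2N})\le e^{-N\delta^2}$, also when the denominator
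vanishes. On this event $\pI\le(C+1)e^{-N\delta^2}$, which tends to $0$ by
\eqref{eq:signal}. The final claim holds because
$\log(C+1)\le C\le2\log Q=o(N)$ under \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the two-input case of the argument of \citet{hommel1983}. If
$\pE\le\alpha$, then either some $\pI^{(j)}$ is at most
$w\alpha\le(1-w)\alpha$, or both are at most $(1-w)\alpha$. In either case at
least two of the four indicators on the right below equal $1$, so
\[
\one\{\pE\le\alpha\}\le\frac12\sum_{j=1}^2
\Bigl(\one\{\pI^{(j)}\le w\alpha\}+\one\{\pI^{(j)}\le(1-w)\alpha\}\Bigr).
\]
Taking expectations and applying Theorem~\ref{thm:size} at the levels $w\alpha$
and $(1-w)\alpha$ proves (i). By \eqref{eq:EIAD}, $\pE\le\pI^{(j)}/w$ for
$j=1,2$. This gives the first claim of (ii), and the second follows from
Theorem~\ref{thm:power}(ii) at level $w\alpha$.
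\end{proof}

\end{document}
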